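# Score-Error Amplification in Fixed-Point-Corrected Diffusion Sampling: Sharp Exponent and Threshold in the Small-Step Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed-point-corrected diffusion sampler evaluates the learned score at points that earlier score errors have already moved. We determine how much this can magnify an $L^2$ score error. The setting is Brownian noising, a Gaussian-smoothed compactly supported target on $\mathbb R^d$, and a score error with Lipschitz constant $q/h$, where $h$ is the step size. The amplification constant is the worst ratio of sampling error, in truncated Wasserstein distance, to score error, as first $h$ and then the score error tend to zero. Without corrections it is at most $1/2$. With $M\ge1$ corrections it equals

$$\max(1,q)^{\frac d2\left(1-\left(\frac d{d+2}\right)^{M-1}\right)}$$

up to factors depending only on $d$ and $M$. It is bounded uniformly in $M$ and $d$ if and only if $q<1$. For every $q>1$ it grows exponentially in $\min(M,d)$, even for scores whose fixed point residual is exponentially small in $d$. The lower bounds use the standard Gaussian target and learned scores adapted to the step size.

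**Keywords:** reverse-time diffusion; fixed point correction; score approximation; lower bound; implicit Euler scheme

## 1. Introduction

Score-based samplers integrate a reverse-time stochastic differential equation whose drift is learned in $L^2$ [1]. For explicit stochastic samplers, this accuracy is sufficient. An $L^2$ score error $\varepsilon$ adds $O(\varepsilon)$ to the total variation error, however irregular the learned score may be [2,3].

Alagöz [4] replaces the explicit step by an implicit equation and solves it with $M$ fixed point corrections, all using the same Gaussian increment. If the learned drift is $L$-Lipschitz and $hL<1$, then, under further stability hypotheses, the Wasserstein error splits into initialization, score, discretization, and solver terms. The coefficient of the score term does not depend on $M$, but it is exponential in the one-sided Lipschitz constant. When $hL<1$ cannot be verified, that paper suggests monitoring the fixed point residual.

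This paper asks how far the separation between score error and inner solver can be improved. The corrections are evaluated at points whose law is shaped by the score error itself. A small error can therefore steer the iterates toward a set of small measure on which the error is larger, and the next correction can repeat the process.

Several earlier results are related. Iterated stochastic schemes with smooth coefficients are analyzed in [5], and backward diffusion samplers with exact proximal maps in [6]. Gatmiry, Chen, and Salim [7] show that score errors do not compound over the Picard iterations of their collocation sampler.

On the negative side, Li, Wei, Chi, and Chen [8] use a small score error to round the output of a deterministic sampler to a lattice. This destroys total variation accuracy while barely moving the samples. Our first construction iterates their rounding idea over several scales. Cao, Chen, Sridharan, and Wu [9] defeat Langevin dynamics by hiding the error in a region of exponentially small mass where the chain starts. Unbounded Wasserstein distances can be unstable even for explicit samplers [10,11]. In our examples, the sampler is stochastic and exactly initialized, the distance is bounded, and the explicit sampler with the same score is accurate. The loss is thus caused by the corrections.

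Write $q/h$ for the Lipschitz constant of the score error. For Brownian noising and Gaussian-smoothed compactly supported targets, we obtain the following results in the small-step limit, in truncated Wasserstein distance:

- We prove an error decomposition for every $q>0$, with coefficients polynomial in $q$. For $q<1$, the coefficient of the linear score term is at most $1/(1-q)$ (Theorem 1).
- We show that the exponent of $q$ in this coefficient is optimal for every $d$ and $M$, even among smooth gradient scores (Theorem 2).
- We show that a coefficient independent of $M$ and $d$ exists exactly when $q<1$ (Theorem 3).
- For every $q>1$, we construct scores whose error is amplified exponentially in $\min(M,d)$ although the residual is exponentially small in $d$ (Theorem 4).

## 2. Reverse-Time Dynamics and the Corrected Scheme

As in the exact-score experiments of [4], the forward process is Brownian. After normalization, its marginals are $p_t=p_0*\mathcal N(0,tI)$ for $t\in[0,T]$, with $T=1$. We write $s=\nabla\log p_t$ for the exact score and

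$$s_\theta=s+\eta$$

for the learned score. Let $h=1/N$ and $t_n=nh$, and abbreviate $s_n=s(\cdot,t_n)$ and $\eta_n=\eta(\cdot,t_n)$.

The sampler of [4] starts from $X_N\sim\pi_T$. For $n=N-1,\dots,0$, it draws an independent $\xi_n\sim\mathcal N(0,I)$ and computes

$$
\begin{aligned}
X_n^{(0)}&=X_{n+1}+h\,s_\theta(X_{n+1},t_{n+1})+\sqrt h\,\xi_n,\\
X_n^{(m+1)}&=X_{n+1}+h\,s_\theta(X_n^{(m)},t_n)+\sqrt h\,\xi_n,\qquad X_n=X_n^{(M)}.
\end{aligned}\tag{1}
$$

The choice $M=0$ is the explicit scheme. The average fixed point residual is

$$\mathrm{Res}=\frac1N\sum_{n=0}^{N-1}\mathbb E\big|X_n^{(M+1)}-X_n^{(M)}\big|.$$

We measure sampling error by the truncated Wasserstein distance

$$D(\mu,\mu')=\inf\{\mathbb E\min(1,|Y-Y'|):Y\sim\mu,\ Y'\sim\mu'\}.$$

Since $D\le\min(\mathrm{TV},W_2)$, every lower bound below also holds in total variation and in $W_2$.

## 3. Assumptions and Local Displacement Analysis

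**Assumption 1** (Target). *We have $p_0=\nu*\mathcal N(0,\sigma^2I)$, where $\nu$ has compact support and $\sigma>0$.*

In this case $s(x,t)=(\mathfrak m(x,t)-x)/(\sigma^2+t)$, where $\mathfrak m$ is a posterior mean under $\nu$. Its derivatives are posterior covariances. Hence, for some $\Lambda$ depending on the target,

$$|s(x,t)|\le\Lambda(1+|x|),\qquad |s(x,t)-s(x',t')|\le\Lambda|x-x'|+\Lambda(1+|x|)|t-t'|.\tag{2}$$

**Assumption 2** (Lipschitz score error). *Each $\eta_n$ is $(q/h)$-Lipschitz, where $q>0$.*

The learned score is then $L$-Lipschitz with $hL=q+\Lambda h$. For small steps, $q$ is therefore the contraction parameter of [4].

**Assumption 3** (Score accuracy). *The numbers $\varepsilon_n=\|\eta_n\|_{L^2(p_{t_n})}$ satisfy $h\sum_{n=0}^N\varepsilon_n^2\le\varepsilon^2$.*

With $\pi_T=p_T$, define the amplification constant

$$\mathcal A(M,q,d)=\sup_{p_0}\ \limsup_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\eta}\ \frac{D(\mathcal L(X_0),p_0)}{\varepsilon},\tag{3}$$

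where the suprema are taken under Assumptions 1–3. Put $\bar q=\max(1,q)$ and

$$\alpha_m=\frac d2\Big(1-\Big(\frac d{d+2}\Big)^m\Big),\qquad K_m=\min\Big\{\sum_{j=0}^mq^j,\ 3\cdot5^d\,\bar q^{\,\alpha_m}\Big\}.$$

The exponents satisfy

$$\alpha_0=0,\qquad 1+\alpha_{m-1}=(1+2/d)\,\alpha_m.\tag{4}$$

For a random vector $Y$ and an event $H$, write $\|Y\|_H=\mathbb E[|Y|^2;H]^{1/2}$. In the next two lemmas, $Z$ has a positive density $p$ such that

$$p(z)\le\tfrac43\,p(x)\quad\text{whenever } |z|\le R,\ |x-z|\le2\rho.\tag{5}$$

The first lemma is a variant of the Gagliardo–Nirenberg inequality [12] in which a displaced evaluation replaces the supremum norm.

**Lemma 1** (Arbitrary displacement). *Let $F$ be $\ell$-Lipschitz with $\ell>0$, and let $V$ be any random vector, possibly dependent on $Z$. If $|Z|\le R$ and $|V|\le\rho$ on $H$, then for every $r\in(0,1]$,*

$$\|F(Z+V)\|_H\le r\ell\,\|V\|_H+3^{d+1}r^{-d/2}\|F\|_{L^2(p)}.$$

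**Proof.** Set $A=|F(Z+V)|$. The event $A\le r\ell|V|$ contributes at most the first term. If $A\ge2\ell|V|$, then $A\le2|F(Z)|$. It remains to treat

$$H'=H\cap\{r\ell|V|<A<2\ell|V|\}.$$

On $H'$, every $x$ in the ball of radius $A/(2\ell)$ about $Z+V$ satisfies

$$\frac A2\le|F(x)|\le\frac{3A}2,\qquad |x-Z|\le|V|+\frac A{2\ell}\le\min\Big\{2\rho,\frac{3|F(x)|}{r\ell}\Big\}.$$

Let $k(z,x)=|F(x)|^{2-d}$ if $F(x)\ne0$ and $|x-z|\le\min\{2\rho,3|F(x)|/(r\ell)\}$, and let $k(z,x)=0$ otherwise. Denote the volume of the unit ball by $v_d$. Integrating over the ball above gives

$$\int k(Z,x)\,dx\ge\frac{v_dA^2}{4(3\ell)^d}\quad\text{on }H'.$$

On the other hand, (5) gives

$$\int_{|z|\le R}k(z,x)p(z)\,dz\le2v_d\Big(\frac3{r\ell}\Big)^d|F(x)|^2p(x).$$

By Tonelli's theorem, $\mathbb E[A^2;H']\le8\cdot9^dr^{-d}\|F\|^2_{L^2(p)}$. Since $4+8\cdot9^dr^{-d}\le9^{d+1}r^{-d}$, the claim follows. ∎

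The second lemma shows that a small displacement chosen before a fresh reverse step causes only a bounded loss.

**Lemma 2** (Predictable displacement). *Assume (5) with $\rho\ge\sqrt h$. Let $Z'=Z+\sqrt h\,\xi$, with $\xi$ an independent standard Gaussian. Let $\mathcal F\supset\sigma(Z')$ be such that $\mathcal L(Z\mid\mathcal F)=\mathcal L(Z\mid Z')$, and let $V$ be $\mathcal F$-measurable. If $|Z|\le R$ and $|V|\le\sqrt{h/d}$ on $H$, then every measurable $F$ satisfies*

$$\|F(Z+V)\|_H\le2\|F\|_{L^2(p)}.$$

**Proof.** Let $\gamma_h$ be the density of $\mathcal N(0,hI)$, and put $\bar\gamma(y)=\sup_{|v|\le\sqrt{h/d}}\gamma_h(y-v)$. The inequality $|y-v|^2\ge|y|^2/(1+1/d)-d|v|^2$ yields

$$\int\bar\gamma\le(1+1/d)^{d/2}e^{1/2}\le e.$$

The conditional density of $Z$ is $p(z)\gamma_h(z-Z')/(p*\gamma_h)(Z')$. Substituting $x=z+V$ and using (5), we get

$$\mathbb E\big[|F(Z+V)|^2\mathbf 1_H\mid\mathcal F\big]\le\frac43\int|F(x)|^2p(x)\frac{\bar\gamma(x-Z')}{(p*\gamma_h)(Z')}\,dx.$$

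The denominator is the density of $Z'$. Taking expectations gives the bound $(4e/3)\|F\|_{L^2(p)}^2\le4\|F\|_{L^2(p)}^2$. ∎

## 4. Global Error Decomposition

In this section, $C$ and the threshold for "small $h$" depend only on the target, $d$, $q$, and $M$. They do not depend on $\eta$ or $\varepsilon$.

We first change variables. Set

$$Z_N=X_N,\qquad Z_n=X_{n+1}+h\,s_{n+1}(Z_{n+1})+\sqrt h\,\xi_n.\tag{6}$$

These relations can be solved successively for the $\xi_n$. Thus each $X_n^{(m)}$ is a deterministic function of $(Z_n,\dots,Z_N)$. Write

$$X_n^{(m)}=Z_n+hu_{n,m},\qquad \Delta_n=s_n(Z_n)-s_{n+1}(Z_{n+1}),\qquad u_{N,M}=0.$$

Then (1) becomes

$$
\begin{aligned}
u_{n,m+1}&=\eta_n(Z_n+hu_{n,m})+\{s_n(Z_n+hu_{n,m})-s_n(Z_n)\}+\Delta_n,\\
u_{n-1,0}&=\eta_n(Z_n+hu_{n,M})+\{s_n(Z_n+hu_{n,M})-s_n(Z_n)\}.
\end{aligned}\tag{7}
$$

Let $\mathbb Q$ be the law of $(Z_n)$ produced by the sampler. Let $\mathbb P$ be the law of the forward process at the grid times. All norms and expectations in this section are taken under $\mathbb P$. By (2), $\mathbb E|\Delta_n|^2\le Ch$.

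Put $R=h^{-1/4}$ and, for $n<N$, define

$$H_n=\big\{|Z_n|\le R,\ \ |Z_{n+1}|\le R,\ \ |\eta_n(Z_n)|\le h^{-1/2},\ \ |u_{n,0}|\le(dh)^{-1/2}\big\}.$$

**Proposition 1** (Amplification within one step). *Under Assumptions 1–3, for $M\ge1$ and small $h$, we have $|X_n-Z_n|\le C\sqrt h$ on $H_n$ and*

$$\|u_{n,M}\|_{H_n}\le2K_{M-1}\varepsilon_n+C\sqrt h,\qquad \|u_{n-1,0}\|_{H_n}\le2K_M\varepsilon_n+C\sqrt h,$$

*where $0\le n<N$ in the first bound and $1\le n<N$ in the second.*

**Proof.** On $H_n$ we have $|\Delta_n|\le2\Lambda(1+R)$, so (7) gives

$$|u_{n,m+1}|\le Ch^{-1/2}+(q+\Lambda h)|u_{n,m}|.$$

Therefore $h|u_{n,m}|\le\rho:=C\sqrt h$ on $H_n$ for all $m\le M$, where we take $C\ge1$. The braces in (7) are then at most $\Lambda\rho$. Since $\rho R\to0$, (2) also shows that (5) holds for every $p_{t_n}$ when $h$ is small.

Let $b_m=\|\eta_n(Z_n+hu_{n,m})\|_{H_n}$. By (7),

$$\|u_{n,m+1}\|_{H_n}\le b_m+C\sqrt h,\qquad \|u_{n-1,0}\|_{H_n}\le b_M+C\sqrt h.$$

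It suffices to show that $b_m\le2K_m\varepsilon_n+C\sqrt h$ for $m\le M$.

The vector $u_{n,0}$ is a function of $(Z_{n+1},\dots,Z_N)$. The Markov property and Lemma 2 give $b_0\le2\varepsilon_n$. The Lipschitz bound gives $b_m\le\varepsilon_n+qb_{m-1}+C\sqrt h$, and hence

$$b_m\le2\varepsilon_n\sum_{j\le m}q^j+C\sqrt h.$$

For the other term in $K_m$, apply Lemma 1 with $\ell=q/h$ and $r=\frac12\bar q^{\,-2\alpha_m/d}$. By (4),

$$b_m\le\tfrac12\,\bar q^{\,\alpha_m-\alpha_{m-1}}b_{m-1}+3(3\sqrt2)^d\,\bar q^{\,\alpha_m}\varepsilon_n+C\sqrt h.$$

Since $3\sqrt2<5$, induction yields $b_m\le6\cdot5^d\bar q^{\,\alpha_m}\varepsilon_n+C\sqrt h$. ∎

The passage to a global bound uses the relative entropy method of [2], together with a modification on a bad event as in [13].

**Theorem 1** (Error decomposition without contraction). *Under Assumptions 1–3, for every $q>0$, every $M\ge1$, and all small $h$,*

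$$D(\mathcal L(X_0),p_0)\le\mathrm{TV}(\pi_T,p_T)+K_{M-1}\,\varepsilon+18\,d\,K_M^2\,\varepsilon^2+C\sqrt h.\tag{8}$$

*In particular, $\mathcal A(M,q,d)\le K_{M-1}$.*

**Proof.** Replacing $\pi_T$ by $p_T$ changes the output law by at most $\mathrm{TV}(\pi_T,p_T)$, so assume $\pi_T=p_T$. Let $G=\bigcap_{n<N}H_n$, and let $H_N$ be the sure event.

On $G^c$, consider the largest $n$ for which $H_n$ fails. There are three possibilities: some $|Z_j|>R$; some $|\eta_j(Z_j)|>h^{-1/2}$; or $H_{n+1}$ holds and $|u_{n,0}|>(dh)^{-1/2}$. The eighth moments of the $Z_j$ are bounded, and $u_{N-1,0}=\eta_N(Z_N)$. Markov's inequality and Proposition 1 therefore give

$$\mathbb P(G^c)\le Ch+\varepsilon^2+dh\sum_{n=1}^N\big(2K_M\varepsilon_n+C\sqrt h\big)^2\le9dK_M^2\varepsilon^2+Ch.\tag{9}$$

Under $\mathbb Q$, the law of $Z_n$ given $(Z_{n+1},\dots,Z_N)$ is Gaussian with covariance $hI$ and mean

$$Z_{n+1}+hs_{n+1}(Z_{n+1})+hu_{n+1,M}.$$

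Define $\mathbb Q'$ by multiplying the last term by $\mathbf 1_{H_{n+1}}$. The densities of $\mathbb Q$ and $\mathbb Q'$ agree on $G$, so

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathrm{TV}(\mathbb P,\mathbb Q')+\mathbb P(G^c).$$

Under $\mathbb P$, the law $\mu_a$ of $Z_n$ given $Z_{n+1}=a$ has density proportional to $p_{t_n}(z)\gamma_h(z-a)$. Differentiating $p_{t_{n+1}}=p_{t_n}*\gamma_h$ shows that its mean is $a+hs_{n+1}(a)$. Let $\tilde\mu_a$ be the Gaussian with this mean and covariance $hI$. The Gaussian logarithmic Sobolev inequality [14] gives

$$\mathrm{KL}(\mu_a\|\tilde\mu_a)\le\frac h2\int\Big|\nabla\log\frac{d\mu_a}{d\tilde\mu_a}\Big|^2d\mu_a=\frac h2\,\mathbb E\big[|\Delta_n|^2\mid Z_{n+1}=a\big].$$

Because the means agree, shifting $\tilde\mu_a$ by $hu$ adds exactly $h|u|^2/2$ to this divergence. By the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb Q')\le Ch+\frac h2\sum_{n=1}^{N-1}\|u_{n,M}\|_{H_n}^2.$$

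Pinsker's inequality and Proposition 1 now give $\mathrm{TV}(\mathbb P,\mathbb Q')\le K_{M-1}\varepsilon+C\sqrt h$.

Finally, $Z_0\sim p_0$ under $\mathbb P$, and $|X_0-Z_0|\le C\sqrt h$ on $G$. The output of the sampler thus satisfies

$$D(\mathcal L(X_0),p_0)\le\mathrm{TV}(\mathbb P,\mathbb Q')+2\mathbb P(G^c)+C\sqrt h.$$

Together with (9), this proves (8). ∎

**Remark 1.** For $M=0$, apply the same entropy calculation directly to $(X_n)$, whose conditional mean is shifted by $h\eta_{n+1}(X_{n+1})$. With $\pi_T=p_T$, this recovers the known bound $\mathrm{TV}(\mathcal L(X_0),p_0)\le\varepsilon/2+C\sqrt h$, without Assumption 2. Since $K_0=1$, one correction is also harmless to first order in $\varepsilon$.

## 5. Lower-Bound Constructions

Throughout this section, $p_0=\mathcal N(0,I)$ and $\pi_T=p_T$, so that $s(x,t)=-x/(1+t)$. The first coordinate vector is denoted by $e_1$.

### 5.1. Reduction to a Periodic Iteration

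Let $F:\mathbb R^d\to\mathbb R^d$ be periodic with respect to a cubic lattice, and let $\langle\cdot\rangle$ denote the average over $y$ in a period cell. Define

$$x_0=y,\qquad x_{m+1}=y+F(x_m),\qquad v=\langle F(x_{M-1})\rangle.\tag{10}$$

**Lemma 3** (Averaging). *Suppose that $F$ is periodic and $q$-Lipschitz, with $\langle|F|^2\rangle\le a^2$ for some $a>0$. Fix $M\ge1$ and $\varepsilon>0$. For all large $N$, the field*

$$\eta(x,t)=\frac\varepsilon a\cos^2\Big(\frac{\pi t}{2h}\Big)F\Big(\frac{ax}{h\varepsilon}\Big)\tag{11}$$

*satisfies Assumptions 2 and 3, and*

$$D(\mathcal L(X_0),p_0)\ge\tfrac1{12}\min\{1,\varepsilon|v|/a\}.$$

*Moreover, $\mathrm{Res}/h\to\varepsilon\langle|x_{M+1}-x_M|\rangle/(2a)$ as $N\to\infty$.*

**Proof.** Replacing $F$ by $F(a\,\cdot)/a$, we may take $a=1$. Assumption 2 is immediate. By Poisson summation, $\mathcal N(b,\tau^2I)$ reduced modulo the period tends to the uniform law in total variation as $\tau\to\infty$, uniformly in $b$. Since $\eta_n=0$ for odd $n$, it follows that $h\sum\varepsilon_n^2\to\varepsilon^2\langle|F|^2\rangle/2$. This gives Assumption 3.

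Below, $O(\cdot)$ is understood in $L^2$, uniformly in $n$. The field $\eta$ is bounded independently of $h$, so (1) gives

$$|X_n^{(m)}-X_{n+1}-\sqrt h\,\xi_n|\le Ch(1+|X_{n+1}|+|\xi_n|),\qquad m\le M+1.$$

Hence $\mathbb E|X_n|^2\le(1+Ch)\mathbb E|X_{n+1}|^2+Ch$, and the second moments are bounded. Consequently,

$$s_n(X_n^{(m)})-s_{n+1}(X_{n+1})=O(\sqrt h).$$

Put $B_n=X_{n+1}+hs_{n+1}(X_{n+1})+\sqrt h\,\xi_n$ and $y_n=B_n/(h\varepsilon)$. For odd $n$, we have $X_n^{(m)}=B_n+O(h^{3/2})$ for $1\le m\le M+1$. For even $n$, we have $X_n^{(0)}=B_n$, and induction with the Lipschitz bound gives

$$X_n^{(m)}=h\varepsilon\,x_m(y_n)+O(h^{3/2}),\qquad m\le M+1.$$

Given the previous steps, $y_n$ is Gaussian with covariance $I/(h\varepsilon^2)$, so it is asymptotically uniform modulo the period. This proves the statement about the residual.

Since $B_n=\frac{1+t_n}{1+t_{n+1}}X_{n+1}+\sqrt h\,\xi_n$, dividing by $1+t_n$ and telescoping gives

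$$X_0=\frac{X_N}2+\sum_{n<N}\frac{\sqrt h\,\xi_n}{1+t_n}+h\varepsilon\sum_{n<N,\ n\text{ even}}\frac{F(x_{M-1}(y_n))}{1+t_n}+O(\sqrt h).$$

The first two terms form a centered Gaussian whose covariance tends to $I$. The vectors $F(x_{M-1}(y_n))$ are bounded and have conditional mean $v+o(1)$. By orthogonality of martingale differences, the third term tends in $L^2$ to $b=\frac{\log2}2\varepsilon v$. Thus $X_0$ converges in law to $\mathcal N(b,I)$.

If $b\neq0$, test against $x\mapsto\Phi(x\cdot b/|b|)$, where $\Phi$ is the standard normal distribution function. The increments of this function are at most $\min(1,|x-x'|)$, so

$$\liminf_{N\to\infty} D(\mathcal L(X_0),p_0)\ge\Phi(|b|/\sqrt2)-\tfrac12\ge0.26\min(1,|b|).$$

Since $0.13\log2>1/12$, the lemma follows. ∎

### 5.2. The Sharp Exponent in Fixed Dimension

In the first construction, each correction moves the iterate close to a coarser lattice. The neighborhoods of these lattices occupy ever smaller fractions of space, so they can carry ever larger errors.

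**Theorem 2** (Sharp exponent). *For all $d,M\ge1$ there is $c_{d,M}>0$ with the following property. For every $q>0$, every $\varepsilon>0$, and all large $N$, some smooth gradient score satisfies Assumptions 2 and 3 and*

$$D(\mathcal L(X_0),p_0)\ge c_{d,M}\min\{1,\ \bar q^{\,\alpha_{M-1}}\varepsilon\}.$$

*Consequently,*

$$c_{d,M}\,\bar q^{\,\alpha_{M-1}}\le\mathcal A(M,q,d)\le3\cdot5^d\,\bar q^{\,\alpha_{M-1}}.$$

**Proof.** The upper bound is Theorem 1. The constant field $F=e_1$ in Lemma 3 settles $M=1$ and any bounded range of $q$. So let $k=M-1\ge1$. For large $\lambda$, we construct a smooth periodic $U$ such that $F=\nabla U$ satisfies

$$\|\nabla^2U\|\le C\lambda,\qquad\langle|F|^2\rangle\le C,\qquad v\cdot e_1\ge\lambda^{\alpha_k}/4,\tag{12}$$

with $C=C(d,M)$. Lemma 3 with $\lambda=q/C$ then gives the theorem.

*Scales.* Set $A_m=2^{\lfloor\alpha_m\log_2\lambda\rfloor}$ for $0\le m\le k$. For $m\ge1$, set $r_m=A_m/\lambda$ and $\kappa_m=r_m/A_{m-1}$. Then $A_0=1$, and $A_m/A_{m-1}$ is an integer that tends to infinity with $\lambda$. By (4),

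$$1/\lambda\le\kappa_m\le2\lambda^{-2\alpha_m/d},\qquad A_m^2\kappa_m^d\le2^d.\tag{13}$$

Let $[x]_m$ be the coordinatewise rounding of $x$ to $A_m\mathbb Z^d$, with ties rounded upward.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Put

$$C_0=3+2\sqrt d\,\|\nabla\chi\|_\infty,\qquad\beta=\frac1{8dk(1+C_0)}.$$

Fix also a smooth $1$-periodic $\psi$ with $\psi(t)=t^2/2$ for $|t|\le\frac12-\beta$.

*Construction.* Start with $U_0(x)=-(1-\kappa_1)\sum_i\psi(x_i)$. For $1\le m\le k$ and $c\in A_{m-1}\mathbb Z^d$, let $P_{m,c}$ be the polynomial with $P_{m,c}(c)=U_{m-1}(c)$ and

$$\nabla P_{m,c}(x)=\begin{cases}-(1-\kappa_{m+1})\big(c+\kappa_m^{-1}(x-c)-[c]_m\big),&m<k,\\ A_ke_1,&m=k.\end{cases}$$

Define

$$U_m=U_{m-1}+\sum_{c\in A_{m-1}\mathbb Z^d}\chi\Big(\frac{\cdot-c}{r_m}\Big)(P_{m,c}-U_{m-1}),\qquad U=U_k.$$

For large $\lambda$, the cubes $|x-c|_\infty<r_m$ are disjoint. The function $U_m$ has period $A_m$.

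*Size estimates.* We claim that $|\nabla U_m|\le CA_m$ and $\|\nabla^2U_m\|\le C\lambda$. This is clear for $m=0$. On a cube of level $m$, the induction hypothesis and (13) give

$$|\nabla(P_{m,c}-U_{m-1})|\le CA_m,\qquad|P_{m,c}-U_{m-1}|\le CA_mr_m,\qquad\|\nabla^2P_{m,c}\|\le\lambda.$$

The claim follows from the product rule and $A_m/r_m=\lambda$.

For large $\lambda$ we have $|\nabla U_{k-1}|\le A_k$, and the same calculation gives $|F|\le C_0A_k$. The cubes of level $m$ fill a fraction $(2\kappa_m)^d$ of space. Hence $\langle|\nabla U_m-\nabla U_{m-1}|^2\rangle\le C$ by (13). This proves the first two bounds in (12).

*Iterates.* Call $y$ good if

$$\beta A_j\le\operatorname{dist}(y_i,A_j\mathbb Z)\le(\tfrac12-\beta)A_j\qquad\text{for all } i\le d,\ 0\le j<k.$$

The remaining points form a fraction at most $4\beta dk=1/(2(1+C_0))$. For good $y$ and large $\lambda$, we show by induction that

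$$x_m=c_m+\kappa_m(y-c_m),\qquad c_m=[y]_{m-1},\qquad1\le m\le k.\tag{14}$$

Suppose that $m=0$ or that (14) holds for $m$. In the latter case, $|x_m-y|_\infty\le A_{m-1}/2$. For $j>m$, both $|x_m-y|_\infty$ and $r_j$ are $o(A_{j-1})$, while $y$ is at distance at least $\beta A_{j-1}$ from $A_{j-1}\mathbb Z^d$. Thus $x_m$ avoids all closed cubes of level $j$, and $F(x_m)=\nabla U_m(x_m)$.

For $m=0$, this gives $F(y)=-(1-\kappa_1)(y-c_1)$, which is (14) for $m=1$. For $m\ge1$, we have $|x_m-c_m|_\infty<r_m/2$, so $F(x_m)=\nabla P_{m,c_m}(x_m)$. If $m<k$, then $|c_m-y|_\infty<\beta A_m$ implies $[c_m]_m=c_{m+1}$. Therefore

$$F(x_m)=-(1-\kappa_{m+1})(y-c_{m+1}),$$

which is (14) for $m+1$.

At $m=k$, we obtain $F(x_k)=A_ke_1$ for every good $y$. Hence

$$v\cdot e_1\ge A_k\big(1-4\beta dk(1+C_0)\big)=A_k/2\ge\lambda^{\alpha_k}/4.\qquad∎$$

### 5.3. The Dimension-Free Threshold

In high dimension, a single Lipschitz statistic can measure how far an iterate has been displaced. This gives amplification with constants that do not deteriorate with $d$.

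**Theorem 3** (Threshold at $q=1$). *For every $q>0$ and $M\ge1$,*

$$\frac1{12}\Big(\sum_{j<M}q^{2j}\Big)^{1/2}\le\sup_d\mathcal A(M,q,d)\le\sum_{j<M}q^j.$$

*Thus $\sup_{M,d}\mathcal A(M,q,d)<\infty$ if and only if $q<1$. For $q>1$, the supremum over $d$ equals $q^{M-1}$ up to factors depending only on $q$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, put $S_m=(\sum_{j<m}q^{2j})^{1/2}$, so that $S_0=0$ and $S_m^2=1+q^2S_{m-1}^2$. Set

$$\zeta_m=S_M^{-1}\sum_{j<m}q^{2j+1}S_{M-j-1},\qquad 0\le m\le M.$$

Then $0=\zeta_0<\dots<\zeta_{M-1}=\zeta_M$. Define $f_1,f_2:\mathbb R\to\mathbb R$ by

$$f_1(\zeta_m)=\zeta_{m+1},\qquad f_2(\zeta_m)=S_{m+1}^2/S_M,\qquad0\le m<M,$$

with linear interpolation between these points and constant extension outside them.

On $[\zeta_{m-1},\zeta_m]$, the curve $(f_1,f_2)$ has increment $q^{2m}(qS_{M-m-1},1)/S_M$. Its length is $q^{2m}S_{M-m}/S_M=q(\zeta_m-\zeta_{m-1})$. So the curve is $q$-Lipschitz. Also, $f_1(0)^2+f_2(0)^2=1$.

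Let $n=d-1$. Let $\tau$ be the $1$-periodic mean-zero triangle wave with slopes $\pm1$, mollified at scale $n^{-1/8}$, and define

$$\varphi(x)=n^{-3/4}\sum_{i=2}^d\tau(n^{1/4}x_i).$$

Then $\nabla\varphi\perp e_1$, $|\nabla\varphi|\le1$, and $\|\nabla^2\varphi\|=O(n^{-1/8})$. Moreover, $\langle\varphi^2\rangle=O(n^{-1/2})$ and $\langle|\nabla\varphi|^2\rangle\to1$ as $d\to\infty$.

The field $f_1(\varphi)\nabla\varphi+f_2(\varphi)e_1$ is therefore $(q+o(1))$-Lipschitz. Multiply it by a factor $1-o(1)$ to obtain a $q$-Lipschitz field $F$. This field is bounded uniformly in $d$, and $\langle|F|^2\rangle\to1$.

For uniform $y$, Taylor's formula and the Hessian bound give

$$\varphi(x_{m+1})=\varphi(y)+f_1(\varphi(x_m))\,|\nabla\varphi(y)|^2+o(1).$$

By induction, $\varphi(x_m)\to\zeta_m$ in probability for $m<M$. Hence $v\cdot e_1\to f_2(\zeta_{M-1})=S_M$, and Lemma 3 completes the proof. ∎

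### 5.4. Exponential Amplification with a Small Residual

The last construction uses a new frequency at each correction and retains only a bounded number of earlier frequencies. Amplification then continues for a number of corrections proportional to $d$, after which the iteration (10) stops at an exact fixed point for almost all of the period cell.

**Theorem 4** (Amplification undetected by the residual). *Let $1<g<q$. There is $c=c(g,q)>0$ with the following property. Let $d\ge1/c$, $M\ge2$, and $k=\min(M-1,\lfloor cd\rfloor)$. For every $\varepsilon>0$ and all large $N$, some learned score satisfies Assumptions 2 and 3 and*

$$D(\mathcal L(X_0),p_0)\ge\tfrac1{24}\min\{1,g^k\varepsilon\},\qquad\mathrm{Res}\le e^{-cd}\,h\varepsilon.$$

**Proof.** After increasing $g$ slightly, we may assume that it is rational. Choose an integer $w\ge1$ with

$$g_1:=g(1+2g^{-2w})^{1/2}<q.$$

Constants in this proof depend only on $g$ and $w$. The parameter $\delta\in(0,1)$ will be fixed in terms of $g$, $w$, and $q$.

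*Frequencies.* Let $n=d-1$. For $1\le j\le k$ and $z\in\mathbb R^n$, put

$$\omega_j=\delta\sqrt{n/2}\;g^{-j},\qquad\varphi_j(z)=-\frac{2g^{2j}}{\delta n}\sum_{i=1}^n\cos(\omega_jz_i).$$

These functions have a common period, and

$$\nabla\varphi_j=g^j\sqrt{2/n}\,\big(\sin(\omega_jz_i)\big)_{i\le n},\qquad|\nabla\varphi_j|\le\sqrt2\,g^j,\qquad\|\nabla^2\varphi_j\|\le\delta.$$

Let $\mathcal G$ be the periodic set on which, for all $j,l\le k$,

$$|\varphi_j|\le\delta g^{2j},\qquad\big|g^{-j-l}\,\nabla\varphi_j\cdot\nabla\varphi_l-\mathbf 1_{j=l}\big|\le\delta.\tag{15}$$

For uniform $z$, each condition concerns an average of $n$ independent bounded variables. By Hoeffding's inequality, the complement of $\mathcal G$ has relative measure

$$\beta\le4k^2e^{-n\delta^4/8}.$$

*Prescribed values.* Let $I_m=\{j\ge1:m-w<j\le m\}$. For $0\le m\le k$, put

$$V_m=\sum_{j\in I_m}\nabla\varphi_j,\qquad T_m(z)=z+V_m(z).$$

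Define $W_m:\mathbb R^n\to\mathbb R\times\mathbb R^n$ by $W_m=(0,V_{m+1})$ for $m<k$, and by $W_k=(g^{k+1},V_k)$. We claim that, for small $\delta$,

$$|W_m(z)-W_{m'}(z')|\le q\,|T_m(z)-T_{m'}(z')|\qquad(z,z'\in\mathcal G,\ \ 0\le m'\le m\le k).\tag{16}$$

All the $V_m$ and $W_m$ are $w\delta$-Lipschitz, which settles the case $m=m'$.

Suppose that $m'<m$. Put

$$\rho=|T_m(z)-T_{m'}(z')|,\qquad S^2=\sum_{j\in I_m\triangle I_{m'}}g^{2j},\qquad\Theta=\sum_{j\in I_m}\varphi_j-\sum_{j\in I_{m'}}\varphi_j.$$

Since $m\in I_m\setminus I_{m'}$, we have $S\ge g^m$. Thus $|V_m|,|V_{m'}|\le CS$. Also, $\|\nabla^2\Theta\|\le2w\delta$. Taylor's formula and (15) give

$$\Theta(T_mz)=\sum_{j\in I_m\setminus I_{m'}}g^{2j}+O(\delta S^2),\qquad\Theta(T_{m'}z')=-\sum_{j\in I_{m'}\setminus I_m}g^{2j}+O(\delta S^2),$$

and $|\nabla\Theta(T_{m'}z')|\le(1+C\delta)S$. Expanding $\Theta$ about $T_{m'}z'$, we obtain

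$$(1-C\delta)S^2\le(1+C\delta)S\rho+w\delta\rho^2.$$

It follows that $S\le(1+C\delta)\rho$. This is trivial if $\rho\ge S$, and otherwise one uses $\rho^2\le S\rho$. In particular, $|z-z'|\le\rho+CS\le C\rho$.

Next we compare the values. Assign the index $k+1$ to the vector $g^{k+1}e_1$, which is orthogonal to every $(0,\nabla\varphi_j)$. The indices appearing in $W_m(z)-W_{m'}(z)$ lie in $(I_m\triangle I_{m'})+1$, except possibly for $1$ and $m-w+1$. These exceptions occur only when $m\ge w$, and each then satisfies $g^{2j}\le g^{2-2w}S^2$. By (15),

$$|W_m(z)-W_{m'}(z)|\le(g_1+C\delta)S.$$

Adding $|W_{m'}(z)-W_{m'}(z')|\le C\delta\rho$ bounds the left side of (16) by $(g_1+C\delta)\rho$. Fixing $\delta$ small enough proves (16).

*Extension.* By (16), the assignment $T_m(z)\mapsto W_m(z)$, for $z\in\mathcal G$ and $m\le k$, is well defined and $q$-Lipschitz. It is periodic and bounded by $C_1g^{k+1}$ for some $C_1\ge1$.

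Kirszbraun's theorem [15] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Take such an extension and project its values onto the ball of radius $C_1g^{k+1}$. Average its lattice translates over growing cubes. By the Arzelà–Ascoli theorem, a subsequence of these averages converges locally uniformly, and the limit is a periodic extension with the same two bounds. Regard it as a field $F$ on $\mathbb R\times\mathbb R^n$ that does not depend on the first coordinate.

*Iterates.* For $y=(y_1,z)$ with $z\in\mathcal G$, we have $|F(y)|^2\le2g^2$, and (10) gives

$$x_m=(y_1,T_mz)\quad(m\le k),\qquad x_m=(y_1+g^{k+1},T_kz)\quad(m\ge k+1).$$

Since $M\ge k+1$, we have $x_{M+1}=x_M$ on this set.

By the bound on $\beta$, we may choose $c$ so small that $C_1^2g^{2k}\beta\le e^{-cd}/20$ whenever $1\le k\le cd$. Using $|F|\le C_1g^{k+1}$ on the complement of $\mathcal G$, we find

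$$\langle|F|^2\rangle\le3g^2,\qquad v\cdot e_1\ge0.9\,g^{k+1},\qquad\langle|x_{M+1}-x_M|\rangle\le g\,e^{-cd}/10.$$

Apply Lemma 3 with $a=\sqrt3\,g$. Since $|v|/a\ge g^k/2$, both conclusions follow. ∎

### 5.5. Interpretation of the Lower Bounds

For $q>1$, Theorem 1 gives $\mathcal A\le\min\{Mq^{M-1},3(5\sqrt q)^d\}$. Together with Theorem 4, this shows that $\log\mathcal A(M,q,d)$ is of exact order $\min(M,d)$ once this minimum is large, with constants depending on $q$.

For a concrete case, take $M>cd$ and $\varepsilon=g^{-\lfloor cd\rfloor}$ in Theorem 4. The score error and the residual are exponentially small in $d$. By Remark 1, so is the error of the explicit sampler when $N$ is large. The corrected sampler, run with the same score on the same grid, has error at least $1/24$.

The exponent in Theorem 2 starts at $0$ for one correction, equals $d/(d+2)$ for two, and increases to $d/2$. The limiting value is the scaling of the Gagliardo–Nirenberg inequality, under which an $L$-Lipschitz error needs $L^2$ size of order $L^{-d/2}$ to be bounded pointwise. In this sense, successive corrections move the accuracy requirement from a mean-square one toward a pointwise one.

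## 6. Discussion and Scope

None of the examples contradicts [4], whose theorem assumes $hL<1$ and has constants exponential in the Lipschitz bounds. They show which improvements are possible. In our setting and for the weaker distance $D$, the coefficient of the linear score term can be reduced to $1/(1-q)$ when $q<1$. No coefficient uniform in $M$ and $d$ exists when $q\ge1$. For $q>1$, a small residual cannot replace the contraction hypothesis.

The lower bounds are worst-case statements. The fields (11) depend on the grid, and their Lipschitz constants in space and time are of order $1/h$. For large $N$, they also satisfy the time-integrated accuracy condition of [4] with the same $\varepsilon$. A fixed smooth perturbation, such as the one used in the experiments of [4], has $q=O(h)$, so that $K_{M-1}=1+O(h)$. We make no claim about how closely trained networks approach the worst case.

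Three questions remain open. At $q=1$, Theorem 3 places the dimension-free constant only between orders $\sqrt M$ and $M$. We have not shown that the quadratic term in (8) is necessary, so the sharpness statements concern the first-order constant (3). Finally, the scores in Theorems 3 and 4 need not be gradients, and we do not know whether the threshold $q=1$ persists within that class.

## 7. Conclusions

We determined the worst-case sensitivity of the fixed-point-corrected sampler to small $L^2$ score errors, for Brownian noising of Gaussian-smoothed compactly supported targets in the small-step limit. In fixed dimension, $M$ corrections magnify the error by a factor of exact order $\max(1,q)^{\alpha_{M-1}}$. Uniformly in the dimension and the number of corrections, the magnification is bounded precisely when $q<1$. The contraction condition, introduced to make the inner solver converge, is therefore also the exact condition under which the score error separates uniformly from the number of corrections.
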